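# Short Proofs of Existence and Constraint Qualification for the Phase-Field Relaxation of Stress-Constrained Topology Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Burger and Stainko that their phase-field relaxation of topology optimization with total stress constraints and double-obstacle potential has a solution whenever it is feasible. The proof uses neither weak convergence nor lower semicontinuity. A minimizing sequence is chosen with asymptotically least norm, and Rellich's theorem and the parallelogram law then yield a Cauchy subsequence.

We also simplify the proof of their constraint qualification for the planar finite element problem. If the completely filled design satisfies the stress and displacement bounds strictly, a Slater point is obtained by lowering the density and leaving the state unchanged. This works for every value of the coupling parameter, provided that inequalities which the boundary condition reduces to equations are counted as equations.

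**Keywords:** Topology Optimization, Local Stress Constraints, Phase-Field Methods, Existence of Minimizers, Constraint Qualification.

**AMS Subject Classification:** 74P05, 49J20, 90C20, 74S05.

## 1 Introduction

Minimizing the mass of an elastic body under local stress constraints is difficult because the constraints act only where there is material, and this region is unknown. Stolpe and Svanberg [9] rewrote discrete problems of this kind as linear mixed 0–1 programs. Burger and Stainko [3] combined that reformulation with a phase-field penalty, a tool used in topology optimization by Bourdin and Chambolle [2], and obtained a nonconvex quadratic problem with linear constraints. Their analysis provides the existence of solutions [3, Theorem 3.4] and a constraint qualification after discretization [3, Theorem 4.1]. Here we prove the existence theorem by a more elementary argument, and we do the same for the constraint qualification. Theorem numbers and comparisons refer to the preprint version of [3].

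We first fix the setting. Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain, clamped on $\Gamma_D\subset\partial\Omega$ and loaded on $\Gamma_N\subset\partial\Omega$ by a traction $\mathbf t\in L^2(\Gamma_N;\mathbb R^d)$. A displacement $\mathbf u$ has the strain $\mathbf e(\mathbf u)=\frac12(\nabla\mathbf u+\nabla\mathbf u^T)$. The elasticity tensor $\mathbf C$ has the usual symmetries and satisfies $\mathbf e:\mathbf C:\mathbf e\ge\eta|\mathbf e|^2$ for some $\eta>0$ and all symmetric $\mathbf e$. Matrices $\sigma^{\min},\sigma^{\max}$ and vectors $\mathbf u^{\min},\mathbf u^{\max}$ are given as bounds. Inequalities are read componentwise, and $\mathbf 1$ is the matrix whose entries all equal one. For a density $\rho$ and parameters $\gamma,\epsilon>0$, the objective is

$$
M(\rho)=\gamma\int_\Omega\rho\,\mathrm d\mathbf x+\frac\epsilon2\int_\Omega|\nabla\rho|^2\,\mathrm d\mathbf x+\frac1\epsilon\int_\Omega\rho(1-\rho)\,\mathrm d\mathbf x . \tag{1.1}
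$$

The existence proof in [3] follows the direct method. It establishes weak lower semicontinuity of $M$, extracts six weak and weak-* limits for the four unknowns, and passes to the limit in the constraints. The last step can be shortened by quoting the weak closedness of closed convex sets, as Auricchio et al. [1, Theorem 3.3] do in a related model. That route still needs weak compactness and weak lower semicontinuity, together with the separation theorem behind weak closedness. The arguments below have the following advantages:

- The existence proof takes place in one Hilbert space with its norm topology. The passage to the limit is then immediate, since the constraints and $M$ are continuous. The only compactness result used is Rellich's theorem, which the proof in [3] also needs.

- The strictly feasible point of the discrete problem is written down directly. There is no perturbed elasticity problem to solve, and the smallness assumption made in [3] on the coupling parameter $\beta$ disappears.

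The use of midpoints and the parallelogram law is taken from the classical proof of the projection theorem (cf. Riesz [8]). The same device shows that nested nonempty bounded closed convex subsets of a Hilbert space have a common point (cf. e.g. [7]). Elements of least norm in sublevel sets of nonconvex quadratic programs appear in the work of Dong and Tam [5], who go on to take weak limits. The observation added here is that the classical argument needs convexity only asymptotically along the sequence, and that for (1.1) Rellich's theorem supplies this. The idea of starting the discrete construction from the completely filled design is due to [3].

Section 2 states the relaxed problem and proves the existence of solutions. Section 3 treats the finite element problem and its constraint qualification.

## 2 Phase-Field Relaxation

The unknowns are the density $\rho$, the displacement $\mathbf u$, the stress $\sigma$, and an artificial stress $\mathbf s$. For $\beta>0$, the relaxed problem of [3] is to minimize $M(\rho)$ subject to

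$$
\begin{aligned}
\int_\Omega\mathbf s:\nabla\Psi\,\mathrm d\mathbf x&=\int_{\Gamma_N}\mathbf t\cdot\Psi\,\mathrm da &&\forall\,\Psi\in H^1(\Omega;\mathbb R^d),\ \Psi|_{\Gamma_D}=\mathbf 0,\\
\sigma&=\mathbf C:\mathbf e(\mathbf u)&&\text{in }\Omega,\\
\mathbf u&=\mathbf 0&&\text{on }\Gamma_D,\\
\rho&=1&&\text{on }\Gamma_N,
\end{aligned}\tag{2.1}
$$

and, almost everywhere in $\Omega$,

$$
\begin{gathered}
-(1-\rho)\mathbf 1\le\beta(\sigma-\mathbf s)\le(1-\rho)\mathbf 1,\qquad
\sigma^{\min}\rho\le\mathbf s\le\sigma^{\max}\rho,\\
0\le\rho\le1,\qquad \mathbf u^{\min}\le\mathbf u\le\mathbf u^{\max}.
\end{gathered}\tag{2.2}
$$

As in [3], $BS^p(\Omega)$ denotes the space of displacements with $\mathbf u$ and $\mathbf e(\mathbf u)$ in $L^p$, and solutions are sought in

$$
\mathcal X=\big(H^1(\Omega)\cap L^\infty(\Omega)\big)\times BS^\infty(\Omega)\times L^\infty(\Omega;\mathbb R^{d\times d})^2 .
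$$

We work in the larger Hilbert space

$$
\mathcal H=H^1(\Omega)\times BS^2(\Omega)\times L^2(\Omega;\mathbb R^{d\times d})^2,
$$

where $z=(\rho,\mathbf u,\sigma,\mathbf s)$ has the norm

$$
\|z\|^2=\|\nabla\rho\|_2^2+\|\rho\|_2^2+\|\mathbf u\|_2^2+\|\mathbf e(\mathbf u)\|_2^2+\|\sigma\|_2^2+\|\mathbf s\|_2^2 .
$$

Let $\mathcal A$ be the set of all $z\in\mathcal H$ satisfying (2.1) and (2.2), and write $M(z)=M(\rho)$.

The boundary conditions are understood as traces. The trace is a bounded map from $H^1(\Omega)$ to $L^2(\partial\Omega)$ (cf. [6]). It is also bounded on $BS^2(\Omega)$, which by Korn's inequality equals $H^1(\Omega;\mathbb R^d)$ with an equivalent norm (cf. [4, Section 6.3]). Apart from these facts, which give meaning to (2.1), we quote only Rellich's theorem: every bounded sequence in $H^1(\Omega)$ has a subsequence that converges in $L^2(\Omega)$ (cf. [6]).

### 2.1 Structure of the Relaxed Problem

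Three properties can be read off from the problem.

First, $M$ is continuous on $\mathcal H$, and $\mathcal A$ is closed and convex. Indeed, (2.1) consists of continuous affine equations, and the affine inequalities (2.2) are preserved under $L^2$-convergence.

Second, (2.2) bounds $\rho$, $\mathbf u$, $\mathbf s$ and $\sigma-\mathbf s$ pointwise by constants that depend only on the data. Hence it also bounds $\sigma$ and $|\mathbf e(\mathbf u)|\le|\sigma|/\eta$. Thus $\mathcal A\subset\mathcal X$, so that $\mathcal A$ is exactly the admissible set of [3]. Since the three terms in (1.1) are nonnegative on $\mathcal A$, there is a constant $c$ with

$$
\|z\|^2\le c+\|\nabla\rho\|_2^2\le c+\frac2\epsilon M(z)\qquad\forall\,z\in\mathcal A. \tag{2.3}
$$

Third, the first two terms in (1.1) are convex, and $W(r)=r(1-r)$ satisfies $W(\frac{a+b}2)=\frac12W(a)+\frac12W(b)+\frac14(a-b)^2$. Therefore

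$$
M\Big(\frac{z+z'}2\Big)\le\frac{M(z)+M(z')}2+\frac1{4\epsilon}\|\rho-\rho'\|_2^2\qquad\forall\,z,z'\in\mathcal A. \tag{2.4}
$$

### 2.2 Existence of Solutions

An arbitrary minimizing sequence need not have a norm-convergent subsequence, because $M$ does not see oscillations of the stresses. We exclude such oscillations by also making the norm as small as possible.

**Theorem 2.1** (cf. [3, Theorem 3.4]). *Let $\epsilon>0$ and $\beta>0$, and assume that the admissible set $\mathcal A$ is nonempty. Then the problem of minimizing (1.1) subject to (2.1), (2.2) has a solution $(\rho,\mathbf u,\sigma,\mathbf s)\in\mathcal X$.*

*Proof.* Let $m=\inf_{\mathcal A}M\in[0,\infty)$, and for $\delta>0$ put

$$
\ell(\delta)=\inf\{\,\|z\|^2\mid z\in\mathcal A,\ M(z)\le m+\delta\,\}.
$$

As $\delta\downarrow0$, the numbers $\ell(\delta)$ increase to a limit $\ell$, which is finite by (2.3). Choose $z^n\in\mathcal A$ with

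$$
M(z^n)\le m+\tfrac1n,\qquad\|z^n\|^2\le\ell+\tfrac1n .
$$

By Rellich's theorem we may pass to a subsequence along which $\rho^n$ converges in $L^2(\Omega)$.

Fix $\delta>0$. The midpoint $\frac12(z^n+z^k)$ lies in $\mathcal A$, and by (2.4) its objective value is at most $m+\delta$ for all large $n,k$. Its squared norm is then at least $\ell(\delta)$, and the parallelogram law gives

$$
\|z^n-z^k\|^2=2\|z^n\|^2+2\|z^k\|^2-4\Big\|\frac{z^n+z^k}2\Big\|^2\le4\big(\ell-\ell(\delta)\big)+\frac2n+\frac2k .
$$

Since $\ell(\delta)\to\ell$ as $\delta\downarrow0$, the sequence $(z^n)$ is Cauchy in $\mathcal H$. Its limit $\hat z$ belongs to the closed set $\mathcal A\subset\mathcal X$, and $M(\hat z)=m$ by continuity. $\square$

## 3 Discretization

Now let $\Omega\subset\mathbb R^2$ be a connected polygonal domain with a conforming triangulation, and let $\Gamma_D\ne\emptyset$ and $\Gamma_N$ be unions of boundary edges. We consider the discrete problem of [3, Section 4] after the elimination of $\sigma$ and of the prescribed boundary values.

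The density is continuous and piecewise linear, with $\rho=1$ at the nodes on $\Gamma_N$. The displacement lies in the space $\mathcal V_D^h$ of continuous piecewise linear vector fields that vanish on $\Gamma_D$. The stress $\mathbf s$ is symmetric and piecewise constant, and $\sigma$ stands for $\mathbf C:\mathbf e(\mathbf u)$. The equality constraints are

$$
\int_\Omega\mathbf s:\nabla\Psi\,\mathrm d\mathbf x=\int_{\Gamma_N}\mathbf t\cdot\Psi\,\mathrm da\qquad\text{for each nodal basis function }\Psi\text{ of }\mathcal V_D^h. \tag{3.1}
$$

Let $\rho_T$ be the mean of $\rho$ over a triangle $T$, which is the average of its three nodal values. The inequality constraints are

$$
-(1-\rho_T)\mathbf 1\le\beta(\sigma-\mathbf s)\le(1-\rho_T)\mathbf 1\quad\text{on each }T, \tag{3.2}
$$

$$
\sigma^{\min}\rho_T\le\mathbf s\le\sigma^{\max}\rho_T\quad\text{on each }T, \tag{3.3}
$$

$$
0\le\rho\le1\ \text{ at nodes off }\Gamma_N,\qquad\mathbf u^{\min}\le\mathbf u\le\mathbf u^{\max}\ \text{ at nodes off }\Gamma_D. \tag{3.4}
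$$

For symmetric matrices, only the three independent entries are counted.

### 3.1 Constraint Qualification

As in [3], the qualification to be verified is the Slater condition: the equality constraints are linearly independent, and some feasible point satisfies all inequality constraints strictly.

One case that is not discussed in [3] needs a convention. Call a triangle *locked* if all three of its vertices lie on $\Gamma_N$, as may happen at a loaded corner. On such a triangle $\rho_T=1$, so (3.2) says $\mathbf s=\sigma$ and can never hold strictly. There we count (3.2) as the three equations $\mathbf s=\sigma$. This leaves the feasible set unchanged, and it has no effect on meshes without locked triangles.

The completely filled design is described by

$$
\text{(3.1)}\quad\text{and}\quad\mathbf s=\mathbf C:\mathbf e(\mathbf u)\ \text{ on every triangle}. \tag{3.5}
$$

This is a square linear system for $(\mathbf u,\mathbf s)$, and it is nonsingular. Indeed, for $\mathbf t=\mathbf 0$, testing with $\Psi=\mathbf u$ gives $\mathbf e(\mathbf u)=\mathbf 0$. Then $\mathbf s=\mathbf 0$, and $\mathbf u$ is an infinitesimal rigid motion vanishing on an edge, hence zero. Let $(\mathbf u^1,\mathbf s^1)$ be the solution of (3.5). The hypothesis of [3] is

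$$
\sigma^{\min}<\mathbf s^1<\sigma^{\max}\ \text{ on every triangle},\qquad\mathbf u^{\min}<\mathbf u^1<\mathbf u^{\max}\ \text{ at every node}. \tag{3.6}
$$

**Theorem 3.1** (cf. [3, Theorem 4.1]). *Let (3.6) hold and let $\beta>0$ be arbitrary. Then the constraints (3.1)–(3.4), with (3.2) counted as equations on any locked triangles, satisfy the Slater condition.*

*Proof.* The equality constraints are among the rows of the nonsingular system (3.5), so they are linearly independent.

For $0<\tau<1$, let $\rho^\tau$ equal $1$ at the nodes on $\Gamma_N$ and $1-\tau$ at all other nodes. The point $(\rho^\tau,\mathbf u^1,\mathbf s^1)$ satisfies the equality constraints by (3.5), and it satisfies (3.4) strictly. On a triangle that is not locked, (3.2) is strict because $\sigma-\mathbf s=\mathbf 0$ and $1-\rho^\tau_T\ge\tau/3$. Finally, the finitely many inequalities (3.3) are strict at $\tau=0$ by (3.6), and hence for small $\tau>0$. $\square$

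Neither the constraints nor this point involve $\epsilon$, so the qualification is uniform in $\epsilon$. It implies the Mangasarian–Fromovitz condition at every feasible point, since the direction towards the Slater point preserves the equations and strictly improves every active inequality.

Linear independence of all active constraints is listed in [3] as an equivalent condition, but it is stronger and fails here. At the completely filled design, both sides of (3.2) are active on any triangle that is not locked. Their sum is $2(\rho_T-1)\le0$, which is a linear combination of the active bounds $\rho\le1$.

## 4 Conclusions

For total stress constraints and the double-obstacle potential, a feasible relaxed problem has a solution that is the norm limit of a suitably chosen minimizing sequence. The nonconvexity of the objective enters only through the $L^2$-term in (2.4), which Rellich's theorem makes negligible. For the planar discrete problem under (3.6), and with the convention on locked triangles, the state of the completely filled design provides a Slater point for every $\beta>0$. Like the two theorems of [3], these results concern fixed $\epsilon>0$ and do not cover the von Mises variants.
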